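# OPTIMAL CONVERGENCE RATES FOR NON-SELF k-STRICT PSEUDO-CONTRACTIONS AND THE CURVATURE OF THE DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a bounded closed convex subset of an infinite-dimensional real Hilbert space $H$, and let $T:K\to H$ be a $k$-strict pseudo-contraction with a fixed point. We study the smallest residual $\|x-Tx\|$, $x\in K$, that can be guaranteed after $n$ evaluations of $T$. For self-mappings it is $O(1/n)$. For non-self mappings we show that no deterministic or randomized method beats the order $(\log n)/n$ on any $K$ with nonempty interior. If such a $K$ is a sublevel set of a strongly convex function with bounded, uniformly continuous Hessian, the optimal residual is asymptotic to $\kappa\log n/(2(1-k)n)$, where $\kappa$ is an essential radius of curvature of $K$. For general $K$, we bound the cost of a restarted Halpern iteration by an integral of the diameters of the caps of $K$. This bound is optimal up to absolute constants in the worst case over domains whose caps are at most a constant factor larger.

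*2020 Mathematics Subject Classification:* 47H09, 47J26, 65Y20, 52A07.

*Key words and phrases:* Non-self mapping, Strict pseudo-contraction, Halpern iteration, Optimal rate, Curvature.

## 1. Introduction and Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space and $K\subset H$ is a bounded closed convex set of diameter $D>0$. We write $P_K$ for the metric projection and $\sigma_K(u)=\max_{x\in K}\langle u,x\rangle$ for the support function. For $k\in[0,1)$, a mapping $T:K\to H$ is a *$k$-strict pseudo-contraction* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in K.\tag{1.1}$$

We always assume that its fixed point set $F(T)$ is nonempty.

The convergence of Mann's iteration [11] for self-mappings of this class was established by Browder and Petryshyn [2] and by Marino and Xu [12]. Zhou [19] and Cho, Kang, Qin and Shang [3] removed the requirement $T(K)\subset K$. They passed to the nonexpansive mappings

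$$S=kI+(1-k)T:K\to H,\qquad U=P_KS:K\to K,\tag{1.2}$$

which have the same fixed points as $T$. In this way the weak and strong convergence theorems for self-mappings carry over to non-self mappings.

For self-mappings, the speed of approximation is also understood. Halpern's iteration [6], with the standard weights, is

$$z_0\in K,\qquad z_{j+1}=\frac1{j+2}z_0+\frac{j+1}{j+2}Uz_j,\quad\forall j\ge0.\tag{1.3}$$

Sharpening an estimate of Sabach and Shtern [15], Lieder [9] proved the following.

**Theorem L.** *If $U:K\to K$ is nonexpansive and $p\in F(U)$, then (1.3) satisfies $\|z_j-Uz_j\|\le2\|z_0-p\|/(j+1)$.*

By induction one also has $\|z_j-p\|\le\|z_0-p\|$. Park and Ryu [14] showed that Lieder's bound is exactly optimal for self-mappings of $H$; see [1, 7] for recent developments.

For a non-self mapping, Theorem L controls the projected residual $\|x-P_KSx\|$, as do the constrained results of Diakonikolas [4]. This residual does not measure how far $S$ moves $x$ out of $K$. For $\|x-Tx\|$ it yields only $O(n^{-1/2})$, by Lemma 1.4 below. We ask how much of this loss is unavoidable.

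An *$n$-step method* chooses points $x_1,\dots,x_{n+1}\in K$, where $x_m$ is a measurable function of the answers $Tx_1,\dots,Tx_{m-1}$. It may depend on $K$, $k$ and $n$ in any way, and only evaluations of $T$ are counted. Put

$$R_n(K)=(1-k)\inf_{\text{methods}}\ \sup_T\ \|x_{n+1}-Tx_{n+1}\|,$$

where $T$ ranges over the $k$-strict pseudo-contractions $K\to H$ that have a fixed point. Allowing a random seed and taking the expected residual defines $R_n^{\rm ran}(K)\le R_n(K)$.

In this paper, motivated by [3, 9, 14, 19], we show that these numbers are governed by the curvature of $K$.

1. A restarted Halpern iteration adapts to the curvature without knowing it, and its bound is optimal in the worst case (Theorems 2.1 and 2.2). Each rate $n^{-\alpha}$, $\frac12\le\alpha<1$, is the optimal rate for some $K$.
2. The rate $O(1/n)$ is unattainable on every $K$ with nonempty interior (Theorem 2.3).
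3. For the smooth, strongly convex bodies of Theorem 2.4, we find the exact limit of $nR_n(K)/\log n$. On the unit ball, $R_n\sim\log n/(2n)$, and an explicit iteration attains this (Theorem 2.5).

Several of our tools come from earlier work. That curvature of the feasible set helps when the driving vector stays away from zero goes back to Levitin and Polyak [8]. Restarts of (1.3) appear in [4, 10, 14]. Shift operators underlie the lower bound in [14], and we hide their directions as Woodworth and Srebro [18] do. The proof of Theorem 2.4 uses Shor's space dilation [16].

We need four lemmas.

**Lemma 1.1** (cf. [2, 19]). *$T$ satisfies (1.1) if and only if $S=kI+(1-k)T$ is nonexpansive. Moreover, $I-S=(1-k)(I-T)$.*

Hence $R_n(K)$ and $R_n^{\rm ran}(K)$ do not depend on $k$, and we may work with $S$.

**Lemma 1.2** (Kirszbraun–Valentine [17]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

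**Lemma 1.3** (Dvoretzky–Milman [13]). *For every $d\ge1$ and $\eta>0$ there is $m$ such that each 1-Lipschitz real function on the unit sphere of $\mathbb R^m$ has oscillation at most $\eta$ on the unit sphere of some $d$-dimensional subspace.*

**Lemma 1.4.** *Let $S:K\to H$ be nonexpansive, $p\in F(S)$ and $x\in K$. Put $y=P_KSx$ and $\nu=Sx-y$. Then $\langle\nu,y-p\rangle\ge0$ and*

$$\|\nu\|^2+2\langle\nu,y-p\rangle\le2\|x-y\|\,\|x-p\|.\tag{1.4}$$

*Consequently, (1.3) with $U=P_KS$ satisfies $\|z_j-Sz_j\|\le4\|z_0-p\|/\sqrt{j+1}$.*

*Proof.* The vector $\nu$ is an outer normal to $K$ at $y$, which gives the first assertion. The left side of (1.4) equals $\|Sx-p\|^2-\|y-p\|^2$, which is at most $\|x-p\|^2-\|y-p\|^2$. Since $\|y-p\|\le\|x-p\|$, (1.4) follows. The last assertion follows from Theorem L and $\|x-Sx\|\le\|x-y\|+\|\nu\|$. ∎

## 2. Main Results

A *cap of depth $h$* is a set $\{x\in K:\langle w,x\rangle\ge\sigma_K(w)-h\}$ with $\|w\|=1$. Let $\omega_K(h)$ be the supremum of the diameters of these caps. This function is nondecreasing and equals $D$ for $h\ge D$. For a bounded nondecreasing function $\omega$, put

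$$J_\omega(\varepsilon)=\frac1\varepsilon\int_\varepsilon^\infty\frac{\omega(h)^2}{h^2}\,dh .$$

With $U$ as in (1.2), consider the following process, which stops if $u_s=Uu_s$:

$$\begin{cases}u_0\in K\ \text{ arbitrary},\\ \text{run (1.3) from } z_0=u_s \text{ until } \|z_j-Uz_j\|\le\frac12\|u_s-Uu_s\|,\\ u_{s+1}=z_j .\end{cases}\tag{2.1}$$

**Theorem 2.1.** *Let $T:K\to H$ be a $k$-strict pseudo-contraction with a fixed point. The process (2.1) stops at, or converges weakly to, a point of $F(T)$. For every $\varepsilon\in(0,D]$, it finds a point $u_s$ with $(1-k)\|u_s-Tu_s\|\le\varepsilon$ within $289\,J_{\omega_K}(\varepsilon)$ evaluations of $T$.*

*Proof.* Fix $p\in F(T)$ and put $\rho_s=\|u_s-Uu_s\|$ and $d_s=\|u_s-p\|$. Then $d_{s+1}\le d_s$ and $\rho_{s+1}\le\rho_s/2$. Since $F(U)=F(T)$ by (1.4), the first assertion follows from the demiclosedness principle and Opial's lemma.

By Theorem L, the run from $u_s$ costs at most $4d_s/\rho_s$ new evaluations. Write $J=J_{\omega_K}(\varepsilon)$. Integrating over $[D,\infty)$ shows that $J\ge D/\varepsilon\ge1$. We sum $d_s/\rho_s$ over the indices with $\|u_s-Su_s\|>\varepsilon$. Those with $\rho_s\ge\varepsilon/4$ contribute at most $8D/\varepsilon\le8J$.

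Suppose that $\rho_s<\varepsilon/4$, and apply Lemma 1.4 at $x=u_s$. Then $\|\nu\|>\varepsilon/2$. With $h_s=8\rho_sd_s/\varepsilon$, inequality (1.4) gives

$$h_s\ge\varepsilon,\qquad d_s\ge2\rho_s,\qquad\langle\nu/\|\nu\|,y-p\rangle\le h_s .$$

Thus $y$ and $p$ lie in one cap of depth $h_s$, so $\omega_K(h_s)\ge d_s-\rho_s\ge d_s/2$. It follows that

$$\frac{d_s}{\rho_s}=\frac{8d_s^2}{\varepsilon h_s}\le\frac{32\,\omega_K(h_s)^2}{\varepsilon h_s}\le\frac{64}{\varepsilon}\int_{h_s}^{2h_s}\frac{\omega_K(h)^2}{h^2}\,dh .$$

Since $h_{s+1}\le h_s/2$, these intervals do not overlap. So the remaining indices contribute at most $64J$. The total cost is at most $1+4(8+64)J\le289J$. ∎

**Remark 2.1.** Strong convergence can be had at twice the cost. Let $v_n\in K$ converge strongly to $q\in F(T)$, where $v_n$ costs $n$ evaluations, as in [3, Theorem 2.2]. Run (2.1) from $v_n$ for $n$ evaluations and keep the restart point with the smallest residual. It obeys the bound of Theorem 2.1 and lies within $\|v_n-q\|$ of $q$.

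All our lower bounds come from the next lemma. Its mapping pushes every point that the method can find by $\varepsilon$ in one direction $w$, and still has a fixed point.

**Lemma 2.1.** *Let $\varepsilon>0$ and $N=n+1$. Let $\alpha_j>0$ and $\beta_j\ge0$, $1\le j\le N$, satisfy*

$$\beta_j\le\alpha_j-\alpha_{j+1}\le\frac{\alpha_j}2\quad(j\le n),\qquad\sum_{j=1}^N\beta_j^2\le\varepsilon^2,\qquad\alpha_N\ge5\varepsilon.\tag{2.2}$$

*Suppose that for every $d\ge1$ there are a unit vector $w$ and mutually orthogonal $d$-dimensional subspaces $V_1,\dots,V_N$ of $w^\perp$, with sum $V$, that have the following property. For all unit vectors $e_j\in V_j$ there is $\hat p\in H$ such that, with $\nu=\varepsilon w+\sum_j\beta_je_j$,*

$$P_V\hat p=\sum_j\alpha_je_j,\qquad\operatorname{dist}(\hat p,K)\le\frac1d,\qquad\sigma_K(\nu)\le\langle\nu,\hat p\rangle+\varepsilon^2.\tag{2.3}$$

*Then $R_n^{\rm ran}(K)\ge\varepsilon$.*

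*Proof.* By (2.2) and the intermediate value theorem, for $j\le n$ there is $\gamma_j\in[\alpha_{j+1}/\alpha_j,1]\subset[\frac12,1]$ with $\gamma_j(\gamma_j\alpha_j-\alpha_{j+1})=\beta_j$. Define

$$Lx=P_{V^\perp}x+\sum_{j=1}^n\gamma_j\langle x,e_j\rangle e_{j+1},\qquad Wx=Lx+\varepsilon w+\alpha_1e_1 .$$

The vector $a=W\hat p-\hat p=\varepsilon w+\sum_{j\le n}(\beta_j/\gamma_j)e_{j+1}$ satisfies $\|a\|^2\le5\varepsilon^2$ and $L^*a=\nu-\beta_Ne_N$.

Let $x\in K$ with $|\langle x,e_N\rangle|\le\varepsilon$. Put $v=x-\hat p$ and $\xi=-\langle v,e_N\rangle\ge4\varepsilon$. Then $\|Lv\|^2\le\|v\|^2-\xi^2$, and $\langle\nu,v\rangle\le\varepsilon^2$ by (2.3). Hence

$$\|Wx-\hat p\|^2=\|Lv+a\|^2\le\|v\|^2-\xi^2+2\varepsilon^2+2\varepsilon\xi+5\varepsilon^2\le\|v\|^2-\varepsilon^2 .$$

Since $\|v\|\le D+1$, we obtain

$$\|Wx-\hat p\|\le\|x-\hat p\|-\frac{\varepsilon^2}{2D+2}.\tag{2.4}$$

Choose $\eta\in(0,\varepsilon]$ with $(\sqrt n+2)\eta\le\varepsilon^2/(2D+2)$. Let $d\ge1/\eta$ and $p=P_K\hat p$. Obtain $W'$ from $W$ by replacing each $\langle x,e_j\rangle$ with $\chi(\langle x,e_j\rangle)$, where $\chi(t)=\operatorname{sign}(t)\max\{|t|-\eta,0\}$. Then $W'$ is nonexpansive and $\|W'x-Wx\|\le\sqrt n\,\eta$. By (2.4),

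$$\|W'x-p\|\le\|x-p\|,\quad\forall x\in K_0:=\{x\in K:|\langle x,e_N\rangle|\le\eta\}.$$

Also $p\notin K_0$. Lemma 1.2 therefore gives a nonexpansive $S$ with $S=W'$ on $K_0$ and $Sp=p$. For $x\in K_0$ we have $\|x-Sx\|\ge\langle Sx-x,w\rangle=\varepsilon$.

It remains to keep a given method inside $K_0$. Choose the $e_j$ independently and uniformly on the unit spheres of the $V_j$. Let $W'_m$ be $W'$ with its sum restricted to $j<m$, so that it depends only on $e_1,\dots,e_m$. Run the method with $W'_mx_m$ as its $m$-th answer. Then $x_m$ is independent of $e_m,\dots,e_N$. With $M=\sup_{x\in K}\|x\|$, this gives $\mathbb E\langle x_m,e_j\rangle^2\le M^2/d$ for $j\ge m$. Therefore the event

$$|\langle x_m,e_j\rangle|\le\eta\quad\text{for all }1\le m\le j\le N$$

has probability at least $1-N^2M^2/(d\eta^2)$. By Fubini's theorem, the same bound holds over the method's seed for some fixed $e_1,\dots,e_N$.

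On this event, $x_m\in K_0$ and $W'_mx_m=Sx_m$ for every $m$. So the run is the true run on $S$, and its final residual is at least $\varepsilon$. Letting $d\to\infty$ proves the lemma. ∎

Call $\omega:(0,\infty)\to(0,1]$ *admissible* if it is nondecreasing, equals $1$ on $[1,\infty)$, and $\omega(h)^2/h$ is nonincreasing. Remark 2.2 below shows that the last condition loses only a constant factor.

**Theorem 2.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every admissible $\omega$ there is a bounded closed convex set $K$ with nonempty interior such that $\omega_K\le9\omega$ and*

$$R_n^{\rm ran}(K)\ge\varepsilon\quad\text{whenever }0<\varepsilon\le\varepsilon_0\text{ and }n\le J_\omega(\varepsilon)/5000 .$$

*Proof.* For integers $i\ge0$ put $h_i=4^{-i}$, $r_i=\omega(h_i)$ and $a_i=(r_i^2-r_{i+1}^2)^{1/2}$. Add an index $i=\infty$, with $h_\infty=0$ and $a_\infty=\lim r_i$. Then $\sum_{i\ge m}a_i^2=r_m^2$.

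Take a unit vector $w$ and mutually orthogonal infinite-dimensional closed subspaces $E_i\subset w^\perp$, and write $u^{(i)}=P_{E_i}u$. Define

$$K=\Big\{\sum_i(h_iv_i+a_iz_i):\ \zeta_i=(v_i,z_i)\in H\oplus E_i,\ \|\zeta_i\|\le1\Big\}.$$

This set is convex and weakly compact. It lies between the balls of radii $4/3$ and $7/3$ about $0$. For $u\ne0$, a point of $K$ that maximizes $\langle u,\cdot\rangle$ must maximize each summand. So for finite $i$ it has

$$\zeta_i=\zeta_i^*:=\frac{(h_iu,\ a_iu^{(i)})}{\ell_i},\qquad\ell_i=\big(h_i^2\|u\|^2+a_i^2\|u^{(i)}\|^2\big)^{1/2}.\tag{2.5}$$

*Step 1: the caps.* Let $\|u\|=1$, let $x^*$ be a maximizer, and let $x$ lie in the corresponding cap of depth $h\le1$. Let $t_i\le2$ be the distance between their $i$-th parameters. For finite $i$ we have $1-\langle\zeta_i^*,\zeta_i\rangle\ge t_i^2/2$ and $\ell_i\ge h_i$. Hence $\sum h_it_i^2\le2h$, and

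$$\sum_ih_it_i\le\sqrt{8h/3},\qquad\sum_{h_i\ge h}a_i^2t_i^2\le2\omega(h)^2,\qquad\sum_{h_i<h}a_i^2t_i^2\le4\omega(h)^2 .$$

The middle estimate uses $a_i^2/h_i\le\omega(h)^2/h$. Since $\sqrt h\le\omega(h)$, we get $\|x-x^*\|\le(\sqrt{8/3}+\sqrt6)\,\omega(h)$. Thus $\omega_K(h)\le9\omega(h)$, which is also clear for $h\ge1$.

Now let $0<\varepsilon\le1$, and choose $m$ with $\varepsilon/8<h_m\le\varepsilon/2$. We apply Lemma 2.1 twice.

*Step 2: the indices $i\ge m$.* Choose linear isometries $\iota_i:\ell_2\to E_i$, and let $E$ be the range of $\sum_{i\ge m}a_i\iota_i$. Then $K$ contains $(\sum_{i<m}h_i)w+x$ for all $x\in E$ with $\|x\|\le r_m$. These points have depth $\sum_{i\ge m}h_i\le\varepsilon$ in the direction $w$. So Lemma 2.1 applies with $V_j\subset E$, $\alpha_j=5\varepsilon$, $\beta_j=0$ and

$$N=N_1:=\lfloor r_m^2/(25\varepsilon^2)\rfloor,$$

provided that $N_1\ge1$.

*Step 3: the indices $i<m$.* Put $n_i=\lfloor a_i^2/(800\varepsilon h_i)\rfloor$ and $N=N_2:=\sum_{i<m}n_i$, and suppose that $N_2\ge1$. Split $\{1,\dots,N\}$ into consecutive blocks of lengths $n_0,\dots,n_{m-1}$. For $j$ in block $i$, take $V_j\subset E_i$ and put $\tau_i=2\varepsilon h_i/a_i^2$. Define the $\alpha_j$ by

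$$\alpha_N=5\varepsilon,\qquad\alpha_{j+1}=(1-\tau_i)\alpha_j\quad(j<N\text{ in block }i).$$

Since $(1-\tau_i)^{n_i}\ge1/2$, in block $i$ we have $\alpha_j^2\le25\varepsilon^24^{m-i}\le200\varepsilon h_i$. Hence $x=\sum\alpha_je_j$ satisfies $\|x^{(i)}\|\le a_i/2$ and $\|x\|\le1/2$.

Let $\hat p=x+tw\in K$ with $t$ maximal. Then $t\ge1$. Since $K$ has interior points, there is an outer normal $\nu\ne0$ at $\hat p$. Formula (2.5) with $u=\nu$ gives

$$\hat p=\lambda\nu+\sum_{i<\infty}\frac{a_i^2}{\ell_i}\nu^{(i)}+a_\infty z_\infty,\qquad\lambda=\sum_{i<\infty}\frac{h_i^2}{\ell_i},$$

where $\langle\nu,a_\infty z_\infty\rangle\ge0$. As $\hat p^{(\infty)}=0$, it follows that $\nu^{(\infty)}=0$. Also $\langle\nu,w\rangle=t/\lambda>0$, so we may scale $\nu$ to have $\langle\nu,w\rangle=\varepsilon$. Then $\lambda\ge1/\varepsilon$, and comparing components gives

$$\nu=\varepsilon w+\sum_j\beta_je_j,\qquad\beta_j=\frac{\alpha_j}{\lambda+a_i^2/\ell_i}\quad(j\text{ in block }i).$$

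In particular, $\sum\beta_j^2\le\varepsilon^2/4$.

For a nonempty block, $a_i^2\|\nu^{(i)}\|/\ell_i\le\|x^{(i)}\|\le a_i/2$. By (2.5), this implies $\ell_i\le2h_i\|\nu\|/\sqrt3\le2\varepsilon h_i$. Thus $\beta_j\le\tau_i\alpha_j$, and (2.2) holds. The set $K$ is invariant under orthogonal transformations of each $E_i$, so the same $\beta_j$ serve for every choice of the $e_j$. Hence Lemma 2.1 applies with $N=N_2$.

*Step 4: counting.* Using $r_i^2=r_m^2+\sum_{i\le l<m}a_l^2$, we get

$$J_\omega(\varepsilon)\le\frac4\varepsilon\sum_{i<m}\frac{r_i^2}{h_i}\le\frac{32r_m^2}{3\varepsilon^2}+\frac{16}{3\varepsilon}\sum_{l<m}\frac{a_l^2}{h_l}\le267(N_1+1)+4267(N_2+m).$$

Now $J_\omega(\varepsilon)\ge1/\varepsilon$, while $m=O(\log(1/\varepsilon))$. So $\max\{N_1,N_2\}-1\ge J_\omega(\varepsilon)/5000$ for all $\varepsilon$ below an absolute constant. ∎

**Remark 2.2.** Every $K$ of diameter $1$ has an admissible $\omega$ with $\omega_K\le\omega\le27\omega_K$. This is an analogue of a theorem of Figiel [5], and we include the proof.

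Let $h\le1$. Some cap of depth $h$, with normal $w$, contains two points whose difference has a component of length $\ell\ge\omega_K(h)/3$ orthogonal to $w$. This is clear if $\omega_K(h)\ge2h$. Otherwise, take $w$ orthogonal to a chord of length $2/3$, and shrink that chord by the factor $h$ towards a maximizer of $\langle w,\cdot\rangle$.

Project $K$ onto the plane spanned by $w$ and this component. The upper boundary is the graph of a concave function with oscillation at most $h$ on an interval of length $\ell$. On the middle third its slope varies by at most $6h/\ell$. Hence, on one of $m$ equal parts of that third, the graph stays within $2h/m^2$ of a supporting line. So $\omega_K(2h/m^2)\ge\omega_K(h)/(9m)$.

For $h'\le h$, the choice $m=\lceil\sqrt{2h/h'}\rceil$ gives $27\omega_K(h')\ge\sqrt{h'/h}\,\omega_K(h)$. Therefore $\omega(h')=\sup_{0<\theta\le1}\sqrt\theta\,\omega_K(h'/\theta)$ has the required properties.

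**Remark 2.3.** Take $\omega(h)=\min\{1,h^{1/q}\}$ with $2<q<\infty$. By Theorems 2.1 and 2.2, the resulting $K$ has $R_n(K)\asymp R_n^{\rm ran}(K)\asymp n^{-q/(2q-2)}$. The choice $\omega\equiv1$ gives $n^{-1/2}$, so the order in Lemma 1.4 cannot be improved in general.

Next, we prove a lower bound for each individual domain. Define the *essential radius of curvature* $\kappa(K)\in[0,\infty]$ as the supremum of the numbers $\kappa\ge0$ with the following property. There is $t\in(0,1]$ such that, for every $m$, some unit vector $w$ and some $m$-dimensional subspace $E\subset w^\perp$ satisfy

$$\sigma_K(w+v)-\sigma_K(w)\ge\frac{\kappa t^2}2,\quad\forall v\in E,\ \|v\|=t.\tag{2.6}$$

Translating $K$ does not change $\kappa(K)$, since $E$ may be taken orthogonal to the translation.

**Theorem 2.3.** *For every bounded closed convex $K\subset H$,*

$$\liminf_{n\to\infty}\frac{2n}{\log n}R_n^{\rm ran}(K)\ge\kappa(K).$$

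*If $K$ contains a ball of radius $r$, then $\kappa(K)\ge r$.*

*Proof.* Let $\kappa>0$ and $t$ be as in (2.6). The function $\sigma_K$ is Lipschitz. Apply Lemma 1.3 successively to the functions $e\mapsto\sigma_K(w+se)$, for $s$ in finer and finer finite nets of $[0,t]$, and then use the Arzelà–Ascoli theorem. We obtain unit vectors $w_l$, subspaces $E_l\subset w_l^\perp$ with $\dim E_l\to\infty$, and a convex Lipschitz function $g$ on $[0,t]$ such that

$$\eta_l:=\sup_{v\in E_l,\ \|v\|\le t}\big|\sigma_K(w_l+v)-\sigma_K(w_l)-g(\|v\|)\big|\to0 .$$

We have $g(0)=0$ and $g(t)\ge\kappa t^2/2$. So $g$ is differentiable at some $s\in(0,t)$ with $b:=g'(s)\ge\kappa s$.

Let $e\in E_l$ be a unit vector and let $p\in K$ maximize $\langle w_l+se,\cdot\rangle$. For $v\in E_l$ with $\|v\|\le t-s$,

$$\langle p,v\rangle\le g(\|se+v\|)-g(s)+2\eta_l=b\langle e,v\rangle+o(\|v\|)+2\eta_l,$$

where the term $o(\|v\|)$ is uniform in $e$ and $l$. Fix $\|v\|$, let $l\to\infty$, and then let $\|v\|\to0$. This shows that

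$$\|P_{E_l}p-be\|\to0\quad(l\to\infty),\ \text{uniformly in }e\text{ and }p.\tag{2.7}$$

Fix $\theta\in(0,1)$. For large $n$ put

$$\varepsilon=\frac{\theta\kappa\log n}{2n},\qquad\tau=\frac{\varepsilon s}b\le\frac\varepsilon\kappa,\qquad\alpha_j=\alpha_1(1-\tau)^{j-1},\qquad\beta_j=\tau\alpha_j,$$

where $\alpha_1>0$ is determined by $\sum_{j\le n+1}\alpha_j^2=b^2$. Then $\sum\beta_j^2=\varepsilon^2s^2\le\varepsilon^2$ and $\alpha_1^2\ge\tau b^2=\varepsilon sb$. Consequently,

$$\frac{\alpha_{n+1}^2}{\varepsilon^2}\ge\frac{sb}\varepsilon\Big(1-\frac\varepsilon\kappa\Big)^{2n}=n^{1-\theta+o(1)} .$$

So (2.2) holds for large $n$.

Given $d$, take $l$ large, $w=w_l$, and mutually orthogonal $d$-dimensional subspaces $V_j\subset E_l$. For unit vectors $e_j\in V_j$, the vector $e=b^{-1}\sum\alpha_je_j$ has norm one and $\nu=\varepsilon(w+se)$. Let $p$ be the maximizer above and put $\hat p=P_{V^\perp}p+be$. By (2.7), $\|\hat p-p\|$ is as small as we wish, so (2.3) holds. Lemma 2.1 gives $R_n^{\rm ran}(K)\ge\varepsilon$. Letting $\theta\to1$ and $\kappa\to\kappa(K)$ proves the first assertion.

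For the second, center the ball at $0$ and put $r'=\inf_{\|u\|=1}\sigma_K(u)\ge r$. Given $t$, choose a unit vector $w$ with $\sigma_K(w)\le r'+t^3$. For every $v\perp w$ of norm $t$, the left side of (2.6) is at least $r'(\sqrt{1+t^2}-1)-t^3$. Now let $t\to0$. ∎

For smooth, strongly convex bodies this lower bound is exact.

**Theorem 2.4.** *Let $K=\{x:\psi(x)\le0\}$, where $\psi:H\to\mathbb R$ has a uniformly continuous Hessian, $aI\le\nabla^2\psi\le bI$ with $a>0$, and $\min\psi<0$. Put*

$$\lambda_m(z)=\inf_{\dim E=m}\ \max_{v\in E,\,\|v\|=1}\langle\nabla^2\psi(z)v,v\rangle,\qquad\kappa_\infty=\lim_{m\to\infty}\sup_{z\in\partial K}\frac{\|\nabla\psi(z)\|}{\lambda_m(z)} .$$

*Then*

$$\lim_{n\to\infty}\frac{2n}{\log n}R_n(K)=\lim_{n\to\infty}\frac{2n}{\log n}R_n^{\rm ran}(K)=\kappa(K)=\kappa_\infty .$$

*Proof.* On $\partial K$, the function $g(z)=\|\nabla\psi(z)\|$ lies between two constants $0<g_0\le g_1$. The suprema defining $\kappa_\infty$ are nonincreasing in $m$, and $0<\kappa_\infty<\infty$.

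First, let $0<\kappa<\kappa'<\kappa_\infty$. For each $m$ there are $z\in\partial K$ and an $(m+2)$-dimensional subspace on which $\langle\nabla^2\psi(z)v,v\rangle\le g(z)\|v\|^2/\kappa'$. Put $w=\nabla\psi(z)/g(z)$, and choose inside this subspace an $m$-dimensional $E$ orthogonal to $w$ and $z$. For $v\in E$ of norm $t$, the point $y=z+\kappa v-\frac12\kappa t^2w$ satisfies

$$\psi(y)\le-\tfrac12g(z)\kappa(1-\kappa/\kappa')t^2+o(t^2),$$

uniformly in $z$, $m$ and $v$. So $y\in K$ for a fixed small $t$, and

$$\sigma_K(w+v)\ge\langle w+v,y\rangle=\sigma_K(w)+\kappa t^2/2 .$$

Thus $\kappa(K)\ge\kappa_\infty$. By Theorem 2.3, it remains to prove that $\limsup 2nR_n(K)/\log n\le\kappa_\infty$.

Fix $\kappa>\kappa_\infty$ and $\eta\in(0,\frac12)$, and put $\theta=1-\eta$. Choose $m$ with $\lambda_{m+1}(z)\ge g(z)/\kappa$ on $\partial K$. The spectral projection $\Pi_z$ of $\nabla^2\psi(z)$ for the interval $(0,g(z)/\kappa)$ then has rank at most $m$. Put $c=\min\{1,a\kappa/g_1\}$ and $Q_z=I-(1-c)\Pi_z$, so that $\nabla^2\psi(z)\ge g(z)Q_z/\kappa$. By uniform continuity there is $r_0\in(0,\eta g_0/b]$ such that

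$$\nabla^2\psi(x)\ge\frac{\theta g(z)}\kappa Q_z\quad\text{whenever }z\in\partial K,\ \|x-z\|\le r_0.\tag{2.8}$$

Put $\Phi_0=m(c-1-\log c)$ and $c_1=e^{-1-\Phi_0}$. Choose $\delta\in(0,\eta)$ so that $r_1=\delta g_1/a$ satisfies $r_1(1+\sqrt{2/c_1})\le r_0$.

For small $\varepsilon$, we describe a method with residual at most $(1+2\eta)\varepsilon$. The constants in $O(\cdot)$ are independent of $\varepsilon$ and $S$.

*Step 1: localization.* By Theorem L, $O(1/\varepsilon)$ evaluations give $x\in K$ and $z=P_KSx$ with $\|x-z\|\le\delta\varepsilon$. Put $\nu=Sx-z$. If $\|\nu\|\le\varepsilon$, return $x$.

Otherwise $z\in\partial K$ and $\nu=\|\nu\|w$, where $w=\nabla\psi(z)/g(z)$. Put $Q=Q_z$, $\mu=\varepsilon/g(z)$ and

$$G=I-SP_K+\mu\nabla\psi:H\to H .$$

One value of $G$ costs one evaluation of $T$. The operator $G$ is Lipschitz and $\mu a$-strongly monotone, so it has a unique zero $q$.

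For $p\in F(S)$, the monotonicity of $I-SP_K$ gives $\langle\nabla\psi(q),p-q\rangle\ge0$. Hence $\psi(q)\le\psi(p)\le0$, that is, $q\in K$. Since $Gz=Sx-Sz-(\|\nu\|-\varepsilon)w$ and $\langle w,z-q\rangle\ge0$, we have

$$\mu a\|z-q\|^2\le\langle Gz,z-q\rangle\le\delta\varepsilon\|z-q\| .$$

Thus $\|z-q\|\le r_1$.

For $x,x'\in H$, put $d=x-x'$, $y=Gx-Gx'$ and $f=\mu(\nabla\psi(x)-\nabla\psi(x'))$. Since $SP_K$ is nonexpansive,

$$\langle y-f,d\rangle\ge\tfrac12\|y-f\|^2\ge\tfrac\theta2\|y\|^2-\tfrac1{2\eta}\|f\|^2 .$$

Moreover, $\|f\|^2\le\mu b\langle f,d\rangle\le2\eta^2\langle f,d\rangle$ for small $\varepsilon$. Therefore $\langle y,d\rangle\ge\frac\theta2\|y\|^2+\theta\langle f,d\rangle$. In particular, $I-\theta G$ is nonexpansive. Taking $x'=q$ and using (2.8), we get

$$\langle Gx,d\rangle\ge\frac\theta2\|Gx\|^2+\frac{\theta^2\varepsilon}\kappa\langle Qd,d\rangle\quad\text{for }d=x-q,\ \|x-z\|\le r_0.\tag{2.9}$$

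*Step 2: approaching $q$.* We use occasional space dilations to keep the at most $m$ flatter directions from slowing the iteration. We maintain a point $x$, a number $B$, and a positive invertible operator $M$ with $M-I$ of finite rank, such that

$$\langle Md,d\rangle\le B,\qquad d=x-q.\tag{2.10}$$

Initially $(x,M,B)=(z,I,r_1^2)$. We track the nonnegative convex function $\Phi(M)=\operatorname{tr}(M-I)-\log\det M$, which satisfies $\Phi(Q)\le\Phi_0$. Put $\beta=2\theta^4\varepsilon/\kappa$ and $\gamma=\sqrt\varepsilon$. In each round we compute $y=Gx$ and make one of two updates.

(a) If $\theta\langle M^{-1}y,y\rangle\le\|y\|^2$, set

$$x^+=x-\theta^2(M+\beta Q)^{-1}y,\qquad M^+=\frac{M+\beta Q}{1+\beta},\qquad B^+=\frac B{1+\beta}.$$

By (2.9) and (2.10), the vector $d^+=x^+-q$ satisfies

$$\langle(M+\beta Q)d^+,d^+\rangle\le B+\beta\langle Qd,d\rangle-2\theta^2\langle y,d\rangle+\theta^3\|y\|^2\le B .$$

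So (2.10) is preserved. By convexity, $\Phi(M^+)\le(\Phi(M)+\beta\Phi_0)/(1+\beta)$.

(b) Otherwise put $u=y/\langle M^{-1}y,y\rangle^{1/2}$, so that $\|u\|^2<\theta$, and set

$$M^+=M+\gamma\,u\otimes u,\qquad x^+=x-\tfrac12\gamma\sqrt B\,(M^+)^{-1}u,\qquad B^+=(1+\varepsilon/4)B .$$

By (2.9) and (2.10), the number $t=\langle u,d\rangle$ lies in $[0,\sqrt B]$. Hence

$$\langle M^+d^+,d^+\rangle\le B+\gamma t(t-\sqrt B)+\tfrac14\gamma^2B\le B^+ .$$

Also $\Phi(M^+)-\Phi(M)=\gamma\|u\|^2-\log(1+\gamma)\le-\eta\gamma/2$ for small $\varepsilon$.

Stop after $n_1=\lceil\log(1/\varepsilon)/\log(1+\beta)\rceil$ rounds of type (a). The estimates for $\Phi$ do not use (2.9). They show that $\Phi(M)\le\Phi_0$ throughout, and hence that $M\ge c_1I$. They also bound the number of rounds of type (b) by

$$n_2\le\frac{2n_1\beta\Phi_0}{\eta\gamma}=O\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big).$$

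For small $\varepsilon$ we have $(1+\varepsilon/4)^{n_2}\le2$, so $B\le2r_1^2$ throughout. Consequently (2.10) implies $\|x-z\|\le r_0$. By induction, every use of (2.9) above is justified. At the end,

$$\|x-q\|^2\le2r_1^2\varepsilon/c_1 .$$

*Step 3: the output.* The restriction of $I-\theta G$ to $K$ is nonexpansive and fixes $q$. Apply the last assertion of Lemma 1.4 to it, starting from $P_Kx$. After $O(1/\varepsilon)$ evaluations we have $\bar x\in K$ with $\|G\bar x\|\le\eta\varepsilon$ and $\|\bar x-z\|\le r_0$. Therefore

$$\|\bar x-S\bar x\|\le\eta\varepsilon+\mu\big(g(z)+br_0\big)\le(1+2\eta)\varepsilon .$$

The total number of evaluations is at most $(1+o(1))\kappa\log(1/\varepsilon)/(2\theta^4\varepsilon)$. For $\varepsilon=\kappa\log n/(2\theta^5n)$ and large $n$, this is at most $n$. Hence

$$\limsup_{n\to\infty}\frac{2n}{\log n}R_n(K)\le(1+2\eta)\theta^{-5}\kappa .$$

Let $\eta\to0$ and $\kappa\to\kappa_\infty$. ∎

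Taking $\psi(x)=\frac12(\langle Ax,x\rangle-1)$ and using the min-max principle, we obtain the following.

**Corollary 2.1.** *Let $A$ be a strongly positive bounded self-adjoint operator, let $\lambda_{\rm ess}$ be the bottom of its essential spectrum, and let $K=\{x:\langle Ax,x\rangle\le1\}$. Then*

$$R_n(K)\sim R_n^{\rm ran}(K)\sim\frac{\|A\|^{1/2}}{\lambda_{\rm ess}}\cdot\frac{\log n}{2n}.$$

Finally, on the unit ball the optimum is attained by changing the control sequence in Halpern's iteration. The scheme below is Park and Ryu's method for contractions [14], applied to $e^{-\tau}SP_K$. We choose $\tau$ so that the last iterate belongs to $K$.

**Theorem 2.5.** *Let $K$ be the closed unit ball and let $T:K\to H$ be a $k$-strict pseudo-contraction with a fixed point. Put $\tau=\log n/(2n)$ and*

$$x_0=0,\qquad x_j=\frac{\sinh j\tau}{\sinh(j+1)\tau}\,SP_Kx_{j-1},\quad1\le j\le n .$$

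*For all $n$ above an absolute constant, $x_n\in K$, and, uniformly in $T$,*

$$(1-k)\|x_n-Tx_n\|\le(1+o(1))\frac{\log n}{2n}.$$

*Proof.* Put $s_j=\sinh j\tau$, $y_j=SP_Kx_j$ and

$$\Psi_j=s_{j+1}\big(s_j\|y_j\|^2-2s_{j+1}\langle x_j,y_j\rangle+s_{j+2}\|x_j\|^2\big).$$

From $s_jy_{j-1}=s_{j+1}x_j$ and $s_{j-1}+s_{j+1}=2s_j\cosh\tau$, we obtain

$$\Psi_j-\Psi_{j-1}=s_js_{j+1}\big(\|y_j-y_{j-1}\|^2-\|x_j-x_{j-1}\|^2\big)\le0 .$$

Hence $\Psi_n\le\Psi_0=0$.

Put $\rho=\|x_n-y_n\|$. For $p\in F(S)$ we have $\|y_n-p\|\le\|x_n-p\|$ and $\|p\|\le1$, so $\|y_n\|^2\le\|x_n\|^2+2\rho$. With $a=1-s_n/s_{n+1}$, the inequality $\Psi_n\le0$ therefore gives

$$\rho^2-2a\rho+2(\cosh\tau-1)\|x_n\|^2\le0 .$$

Thus $\tau\|x_n\|\le a$. On the other hand,

$$a=1-e^{-\tau}+\frac{2\sinh\tau}{e^{2(n+1)\tau}-1}=\tau-\frac{\tau^2}2+O\Big(\tau^3+\frac\tau n\Big)\le\tau$$

for large $n$. So $x_n\in K$ and $y_n=Sx_n$.

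Since $s_{n+1}^2-s_ns_{n+2}=s_1^2$, the inequality $\Psi_n\le0$ also reads $\|s_ny_n-s_{n+1}x_n\|\le s_1\|x_n\|$. Consequently,

$$\rho\le\frac{s_{n+1}+s_1}{s_n}-1=\cosh\tau-1+\sinh\tau\coth\frac{n\tau}2=(1+o(1))\tau .\qquad∎$$

**Remark 2.4.** Theorem 2.2 is a worst-case statement over domains with a given bound on their caps. We do not claim that (2.1) is optimal on each individual $K$, and we do not determine the order of $R_n(K)$ for every individual $K$.

## REFERENCES

1. M. Bravo, R. Cominetti and J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996 (2026).
2. F. E. Browder and W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.*, **20** (1967), 197-228.
3. Y. J. Cho, J. I. Kang, X. Qin and M. Shang, Weak and strong convergence theorems of a Mann-type iterative algorithm for k-strict pseudo-contractions, *Taiwanese J. Math.*, **14** (2010), 1439-1455.
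4. J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Proc. 33rd Conference on Learning Theory*, 2020.
5. T. Figiel, On the moduli of convexity and smoothness, *Studia Math.*, **56** (1976), 121-155.
6. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.
7. U. Jang and E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947 (2026).
8. E. S. Levitin and B. T. Polyak, Constrained minimization methods, *USSR Comput. Math. Math. Phys.*, **6** (1966), no. 5, 1-50.
9. F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, **15** (2021), 405-418.
10. H. Lu and J. Yang, Restarted Halpern PDHG for linear programming, arXiv:2407.16144 (2024).
11. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506-510.
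12. G. Marino and H. K. Xu, Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces, *J. Math. Anal. Appl.*, **329** (2007), 336-346.
13. V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer, 1986.
14. J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. 39th International Conference on Machine Learning*, 2022.
15. S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, **27** (2017), 640-660.
16. N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.
17. F. A. Valentine, A Lipschitz condition preserving extension for a vector function, *Amer. J. Math.*, **67** (1945), 83-93.
18. B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, **29** (2016).
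19. H. Y. Zhou, Convergence theorems of fixed points for k-strict pseudo-contractions in Hilbert spaces, *Nonlinear Anal.*, **69** (2008), 456-462.
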